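# Near-linear quantum algorithm without QRAM for a Gaussian process prediction with bounded outputs, fixed noise and fixed accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process regression with the squared exponential covariance function can be run on a quantum computer directly from $M$ training points in $N$ dimensions. The algorithm of Chen *et al.* for this task depends on a condition number, which makes its runtime quadratic in $M$ for independent, identically distributed inputs. We remove this dependence. Consider one test point, arbitrary inputs, outputs of mean square at most one, and noise variance $\sigma^2\le1$. Our algorithm finds the predictive mean to within $\epsilon$ predictive standard deviations, and the predictive variance to relative error $\epsilon$, in time $\tilde O(MN/\sigma^2\epsilon)$. Time means the total number of elementary gates and classical operations, including data loading. No quantum random access memory (QRAM) is used. We also prove that time $\Omega(MN)$ is necessary at $\sigma=1$ and $\epsilon=1/10$, so the dependence on $M$ and $N$ is optimal up to logarithms. The main ingredient is a circuit of near-linear size that reflects about $\sqrt M$ quantum registers in a subspace determined by all $M$ data points.

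## I. INTRODUCTION

Gaussian process regression (GPR) returns a prediction together with an error bar [1]. Both involve the inverse of an $M\times M$ covariance matrix, where $M$ is the number of training points. Cholesky factorization takes $O(M^3)$ operations. At a fixed noise level, accelerated coordinate descent lowers this to nearly $M^2$ [2]. Nyström methods are nearly linear in $M$ when the data have small effective dimension [3].

Zhao *et al.* gave a quantum algorithm for GPR that assumes access to the covariance matrix [4]. Chen *et al.* removed this assumption by encoding the inputs in states whose overlaps are the covariances [5]. Their algorithm needs no QRAM. Its stated runtime is $\tilde O(\kappa MN/\sqrt{P_k}\,\epsilon^3)$, where $N$ is the input dimension, $\kappa$ a condition number, $P_k$ a postselection probability and $\epsilon$ an accuracy parameter. Farooq *et al.* later treated a reduced-rank approximation of the model [6]. Lowe, Kim and Bondesan then proved that $\kappa=\Theta(M)$ for independent, identically distributed inputs, and concluded that all three runtime bounds are at least quadratic in $M$ [7].

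A direct use of newer tools does not remove this obstacle. Singular value transformation [8] with amplitude estimation makes about $M$ coherent look-ups in the data table to find the mean, and about $\sqrt M$ to find the variance. Without QRAM each look-up costs about $MN$ gates [9], which gives totals of about $M^2N$ and $M^{3/2}N$.

In this paper both totals are reduced to $\tilde O(MN)$ for outputs of bounded mean square, a fixed noise level and a fixed accuracy. Nothing is assumed about $\kappa$, $P_k$, the effective dimension or the distribution of the inputs. Errors are measured relative to the predictive error bar, so the guarantee stays meaningful when the error bar is small. Theorem 1 gives the dependence on all parameters, and Theorem 2 gives the matching lower bound in $M$ and $N$.

The algorithm runs about $\sqrt M$ copies of one circuit side by side and shares their cost. Sharing of this kind is called mass production [10]. Huggins *et al.* proposed combining it with parallel phase estimation [11], and the parallel form of amplitude estimation that we use is due to Oshio *et al.* [12]. Sharing table look-ups alone [11,13] is insufficient here, because every copy would still need about $\sqrt M$ successive passes over the table. Our contribution is to mass-produce an entire subspace reflection (Lemma 4 and Proposition 1).

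The construction draws on several known ideas. These are randomized block Kaczmarz projections [14], which have earlier quantum relatives [15], search with diffusion on several scales [16], transducers [17], and oblivious simulation of a tape [18]. The use of a guessed norm as an extra coordinate, followed by projection onto a null space, follows Dalzell [19].

Section II reviews GPR and fixes the cost model. Section III describes the data encoding. Section IV presents the algorithm with its runtime and error analyses, and Sec. V concludes.

## II. A REVIEW OF GAUSSIAN PROCESS REGRESSION

The data consist of pairs $(\vec x_i,y_i)\in\mathbb R^N\times\mathbb R$ for $1\le i\le M$, a test point $\vec x_*$, and a noise variance $\sigma^2>0$. The covariance function is $k(\vec x,\vec x')=\exp(-|\vec x-\vec x'|^2/2)$. Write $K_{ij}=k(\vec x_i,\vec x_j)$, $(\vec k_*)_i=k(\vec x_i,\vec x_*)$ and $A=K+\sigma^2I$. The mean predictor and the variance predictor are

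$$
\bar f_*=\vec k_*^{\,T}A^{-1}\vec y,\qquad V=1-\vec k_*^{\,T}A^{-1}\vec k_* . \tag{1}
$$

Put $s=\min(\sigma,1)$. The algorithm is given a number $Y\ge1$ with

$$
\vec y^{\,T}A^{-1}\vec y\le Y^2 . \tag{2}
$$

The choice $Y=\max(1,\|\vec y\|/\sigma)$ is always valid. If $\vec y$ is drawn from the model $\mathrm N(0,A)$, the left side of (2) is a $\chi^2_M$ variable. In that case $Y=2\sqrt M$ is valid except with probability at most $e^{-M/2}$. The Cauchy–Schwarz inequality and (2) give

$$
|\bar f_*|\le Y,\qquad y_i^2\le A_{ii}Y^2=(1+\sigma^2)Y^2 . \tag{3}
$$

All data, including $\sigma$, are $b$-bit fixed-point numbers in ordinary classical memory. A randomized classical computer reads them, applies one- and two-qubit gates to any qubits it chooses, and measures. The *runtime* is the total number of gates and classical operations.

In statements about GPR, $\tilde O$ hides polynomials in $b$ and $\log(MNY/\epsilon\delta)$, where $\delta$ is the failure probability. In the auxiliary results it hides polynomials in the logarithms of their parameters. A circuit has *accuracy* $\eta$ if, on every unit input with zeroed workspace, its output is within distance $\eta$ of the ideal output with zeroed workspace.

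## III. DATA ENCODING

As in Ref. [5], inputs are encoded in states whose overlaps are covariances. For a coordinate $x$, take the unit vector proportional to $\sum_z e^{-(z-x)^2}|z\rangle$, where $z$ ranges over the grid $2^{-b-1}\mathbb Z$. The midpoint of two coordinates $x,x'$ lies on this grid, and

$$
(z-x)^2+(z-x')^2=2\Big(z-\frac{x+x'}2\Big)^2+\frac{(x-x')^2}{2}.
$$

Hence the overlap is exactly $e^{-(x-x')^2/2}$. Tensor products over the coordinates give unit vectors $\varphi_*,\varphi_1,\dots,\varphi_M$ whose overlaps are the values of $k$.

Each factor is a translate of one fixed discrete Gaussian. Preparing its truncation [20] and then adding $x$ produces $\varphi_i$ from a register holding $\vec x_i$. For accuracy $\eta$ this takes $N\,\mathrm{poly}(b,\log(N/\eta))$ gates.

The truncated states lie in a finite window of the grid. For the analysis, map the parts of the exact states outside this window isometrically into the span of $M+1$ spare basis states. This preserves all inner products and distances. We may therefore regard the exact states as vectors in a finite register, and truncation as a gate error.

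With $\vec w=A^{-1}\vec k_*$, expansion gives $V=\|\varphi_*-\sum_iw_i\varphi_i\|^2+\sigma^2\|\vec w\|^2$. Also $1\le\|\varphi_*-\sum_iw_i\varphi_i\|+\sqrt M\|\vec w\|$, and the right side is at most $\sqrt{V(1+M/\sigma^2)}$. Thus

$$
\frac{s^2}{M+1}\le V\le1 . \tag{4}
$$

We now place both predictors in a single projector. Choose parameters $0<\tau\le1$, $Z\ge Y$ and $|\mu|\le2Z$. Here $\tau$ is a guess for $\sqrt V$ and $\mu$ is a guess for $\bar f_*$. In the direct sum $\mathcal H$ of the feature space, $\mathbb C^M$ and $\mathbb C^2$, define

$$
h_0=\varphi_*\oplus0\oplus(\tau,\mu/Z),\qquad h_i=\varphi_i\oplus\sigma|i\rangle\oplus(0,y_i/Z). \tag{5}
$$

We allow $Z=\infty$, which makes the last coordinate zero.

Let $L$ be the power of four in $[2M,8M)$. Put $v_i=h_i/(3\max(1,\sigma))$ for $i\le M$, and $v_i=h_0/3$ for $M<i\le L$. By (3), every $\|v_i\|\le1$. Let

$$
G=\sum_{i=1}^Lv_iv_i^\dagger ,
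$$

and let $\Pi_G$ be the projector onto the null space of $G$.

**Lemma 1.** Every nonzero eigenvalue of $G$ is at least $s^2/45$. The block of $\Pi_G$ on $\mathbb C^2$ is $\Gamma=(I+J)^{-1}$, where $J$ is real and positive semidefinite, with

$$
J_{11}=\frac{\tau^2}{V},\qquad J_{12}=\frac{\tau(\mu-\bar f_*)}{ZV},\qquad J_{22}=\frac{\vec y^{\,T}A^{-1}\vec y+(\mu-\bar f_*)^2/V}{Z^2}. \tag{6}
$$

*Proof.* The nonzero eigenvalues of $G$ are those of the Gram matrix of $u=\sqrt{L-M}\,h_0/3$ and $v_1,\dots,v_M$. Let $z=\beta_0u+\sum_{i\le M}\beta_iv_i$ and $\beta=(\beta_1,\dots,\beta_M)$. The middle component of $z$ gives $\|\beta\|\le3\|z\|/s$. The first component gives $\sqrt M|\beta_0|\le3\|z\|+\sqrt M\|\beta\|$, so $|\beta_0|\le6\|z\|/s$. Hence $|\beta_0|^2+\|\beta\|^2\le45\|z\|^2/s^2$, which proves the first claim.

Let $\Sigma=\begin{pmatrix}1&\vec k_*^{\,T}\\ \vec k_*&A\end{pmatrix}$. Let $C$ be the $(M+1)\times2$ matrix whose rows are the $\mathbb C^2$ components in (5). The Gram matrix of $h_0,\dots,h_M$ is $\Sigma+CC^T$, so

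$$
\Gamma=I-C^T(\Sigma+CC^T)^{-1}C=(I+C^T\Sigma^{-1}C)^{-1}.
$$

Block inversion gives $\Sigma^{-1}=(0\oplus A^{-1})+V^{-1}\binom{1}{-\vec w}\binom{1}{-\vec w}^T$. Substituting this into $J=C^T\Sigma^{-1}C$ yields (6). ∎

The circuits below need only the following kind of access to the vectors.

**Definition.** Let $n=2^m\ge2$ and $L=n^2$. Let $v_1,\dots,v_L\in\mathcal H$ have norm at most one. Put

$$
a_i=v_i\oplus e_i\in\mathcal H\oplus\mathbb C^L ,
$$

where $e_i$ is the $i$th basis vector, and let $\pi_i$ project onto the line through $a_i$. The list is *encoded with cost* $g\ge m$ if the following conditions hold.

1. The space $\mathcal H\oplus\mathbb C^L$ is that of a register of at most $g$ qubits, called a *probe*. Reflection in $\mathcal H$ takes $\tilde O(g)$ gates.
2. Each $i$ has a classical *record* of at most $g$ bits.
3. One circuit of $\tilde O(g)$ gates, controlled on a register holding record $i$, applies $I-2\pi_i$ to a probe with the required accuracy.

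The GPR list is encoded with cost $g=\tilde O(N)$. Indeed, $a_i$ is a real combination of one feature state and at most four basis states. Its record holds the input point, the index $i$, and rotation angles for the normalized coefficients. From the record we can prepare $a_i/\|a_i\|$, and hence reflect in it. Unused basis states of the probe are included in $\mathcal H$. Until Sec. IV E we treat these elementary reflections as exact.

For $B\subseteq\{1,\dots,L\}$, let $Q_B$ project onto the span of $\{a_i:i\in B\}$, and let $P_B=I-Q_B$. We omit the subscript when $B$ is the whole list. The extra components $e_i$ give the following bound, which holds however strongly the $v_i$ overlap.

**Lemma 2.** Let $u_i=a_i\otimes\beta_i$ for $i\in B$, where the $\beta_i$ lie in any Hilbert space, and let $u=\sum_{i\in B}u_i$. Partition $B$ into classes of size $q$. Form $B'$ by choosing one element uniformly and independently from each class. Then

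$$
\mathbb E\Big[q\sum_{i\in B'}u_i\Big]=u,\qquad \mathbb E\Big\|q\sum_{i\in B'}u_i\Big\|^2\le3q\|u\|^2 .
$$

*Proof.* The first identity is immediate. Variances of independent terms add, so the second moment is at most $\|u\|^2+q\sum_i\|u_i\|^2$. The $\mathbb C^L$ component of $u$ shows that $\sum_i\|\beta_i\|^2\le\|u\|^2$. Since $\|a_i\|^2\le2$, the second moment is at most $(1+2q)\|u\|^2$. ∎

## IV. QUANTUM ALGORITHM FOR GPR

This section proves the following result.

**Theorem 1.** Take any data as in Sec. II, a number $Y\ge1$ satisfying (2), and $\epsilon,\delta\in(0,1/2)$. A quantum algorithm without QRAM outputs $\hat f$ and $\hat V$ such that, with probability at least $1-\delta$,

$$
|\hat f-\bar f_*|\le\epsilon\sqrt V,\qquad|\hat V-V|\le\epsilon V. \tag{7}
$$

Its runtime is

$$
\tilde O\left[\frac Ns\left(M+\frac{\sqrt M\,Y}{\epsilon}\right)\right]. \tag{8}
$$

Section IV A tests $n$ probes against $n$ records with $\tilde O(ng)$ gates, although there are $n^2$ pairs. Section IV B uses $\tilde O(n)$ such tests to apply $2P-I$ to all $n$ probes. Section IV C turns these reflections into estimates. Apart from the final application to GPR, everything holds for any list encoded with cost $g$.

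### A. Testing many probes against many records

We first show how to combine reflections that are called at different rates. The next lemma is an instance of the transducer construction of Belovs, Jeffery and Yolcu [17]. We include a direct proof.

**Lemma 3.** Let $\Pi_0,\dots,\Pi_m$ be orthogonal projectors and $n=2^m$. There is a circuit $U$ with $O(m2^j)$ controlled calls to each $I-2\Pi_j$, and $\tilde O(n)$ further gates acting only on ancillas, with the following properties.

(i) If $\Pi_j\psi=0$ for all $j$, then $\|U|0\rangle\psi-|0\rangle\psi\|\le\|\psi\|/2$.

(ii) If $\psi=\sum_jz_j$ with $\Pi_jz_j=z_j$ and $\|z_j\|^2\le12\cdot4^j\|\psi\|^2$, then $\|U|0\rangle\psi+|0\rangle\psi\|\le\|\psi\|/2$.

*Proof.* Let $R$ be the reflection of $\mathbb C^{m+2}$ that fixes $\lambda=(1,2^{0/2},2^{1/2},\dots,2^{m/2})$ and negates its orthogonal complement. Put $c_j=2^{j/2}\psi$ in case (i), and $c_j=-2^{-j/2}z_j$ in case (ii).

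In case (i), the tuple $(\psi,c_0,\dots,c_m)$ equals $\lambda\otimes\psi$. In case (ii), its contraction with $\lambda$ vanishes. In both cases $\|c_j\|^2\le12\cdot2^j\|\psi\|^2$ and

$$
(R\otimes I)(\psi,c_0,\dots,c_m)=\big(\pm\psi,(I-2\Pi_0)c_0,\dots,(I-2\Pi_m)c_m\big), \tag{9}
$$

with the plus sign in case (i) and the minus sign in case (ii).

Let $\Lambda$ be the least power of two with $\Lambda\ge192(m+1)$. Put $D=\Lambda n$ and $d_j=n/2^j$. The ancilla has orthonormal basis states $|t\rangle$ for $0\le t<D$, and $|j,l\rangle$ for $0\le j\le m$ and $0\le l<d_j$. The circuit first prepares $|\omega_0\rangle=D^{-1/2}\sum_t|t\rangle$. For $t=0,\dots,D-1$ it then performs two operations.

1. Apply $R$ to the span of $|t\rangle,|0,t\bmod d_0\rangle,\dots,|m,t\bmod d_m\rangle$.
2. For each $j$ with $d_j\mid t+1$, apply $I-2\Pi_j$ controlled on the ancilla being of the form $|j,\cdot\rangle$.

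Finally it undoes the preparation of $|\omega_0\rangle$. Reflection $j$ is called $\Lambda2^j$ times. Each use of $R$ affects $m+2$ known basis states of $O(m)$ qubits, so it takes $\mathrm{poly}(m)$ gates.

Let $c=D^{-1/2}\sum_{j,l}|j,l\rangle c_j$, and run the loop on $|\omega_0\rangle\psi+c$. During each period of $d_j$ steps, every state $|j,l\rangle$ is visited once. By (9), the visit multiplies its component by $I-2\Pi_j$, and the call at the end of the period restores it. By induction on $t$, the loop outputs $\pm|\omega_0\rangle\psi+c$.

We have $\|c\|^2\le12(m+1)\|\psi\|^2/\Lambda\le\|\psi\|^2/16$. The loop is unitary, so on the input $|\omega_0\rangle\psi$ its output is within $2\|c\|\le\|\psi\|/2$ of $\pm|\omega_0\rangle\psi$. ∎

Now consider $n$ probes and $n$ registers holding the records of an $n$-element set $B$. Let $n$ mask bits specify a subset $X$ of the probes. A superscript $(k)$ denotes action on probe $k$. Define

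$$
\mathcal P=\prod_{k\in X}P_B^{(k)} .
$$

Measuring $\mathcal P$ asks whether some probe in $X$ lies in the range of $Q_B$.

**Lemma 4.** The test $\psi|0\rangle\mapsto\mathcal P\psi|0\rangle+(I-\mathcal P)\psi|1\rangle$ can be implemented to accuracy $\eta$ with $\tilde O(ng)$ gates. This holds for arbitrary joint states of the probes, and coherently in $B$ and $X$.

*Proof.* The circuit will be block diagonal in the records and the mask, so we may fix them.

*Step A1. Selecting a pair by repeated halving.* Introduce choice bits $\omega=(\omega_1,\dots,\omega_m)$ in uniform superposition, where $\omega_j$ has $2n/2^j$ bits. Number the positions of the records, and of the probes, from $0$ to $n-1$.

For each $l<n/2^j$, a layer $S_j$ swaps the records at positions $l$ and $l+n/2^j$, controlled on one bit of $\omega_j$. Controlled on another bit, it swaps the probes at these positions together with their mask bits. Each choice bit controls one swap, and the layer costs $O(gn/2^j)$ gates.

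Let $\mathcal I_j$ and $\mathcal K_j$ be the sets of records and probes that $S_j\cdots S_1$ brings to the first $n/2^j$ positions. Each set contains one uniformly random member of each residue class of initial positions modulo $n/2^j$. All these choices are independent. Write $\mathcal I_m=\{i(\omega)\}$ and $\mathcal K_m=\{k(\omega)\}$. Given $\omega_1,\dots,\omega_j$, the pair $(i(\omega),k(\omega))$ is uniform on $\mathcal I_j\times\mathcal K_j$.

*Step A2. Defining the projectors.* With the registers in their original order, identify a state of the choice bits and probes with a vector-valued function $F(\omega)$ of squared norm $\mathbb E_\omega\|F(\omega)\|^2$. The initial state is the constant function $\psi$.

Let $E_j$ project $\omega_{j+1},\dots,\omega_m$ onto their uniform superposition. Thus $E_j$ is conditional expectation given $\omega_1,\dots,\omega_j$, and $E_m=I$. Set

$$
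\Pi_j=I-E_j\quad(0\le j<m),\qquad(\Pi_mF)(\omega)=\mathbf 1[k(\omega)\in X]\;\pi_{i(\omega)}^{(k(\omega))}F(\omega).
$$

Let $U$ be the circuit of Lemma 3 for these projectors.

*Step A3. Checking the two cases.* If $\mathcal P\psi=\psi$, every $\Pi_j$ annihilates $\psi$, so case (i) holds.

Suppose instead that $\mathcal P\psi=0$. The projectors

$$
O_k=Q_B^{(k)}\prod_{l\in X,\ l<k}P_B^{(l)},\qquad k\in X,
$$

are mutually orthogonal and sum to $I-\mathcal P$. Expand probe $k$ of $O_k\psi$ in the linearly independent vectors $a_i$, $i\in B$. This gives

$$
O_k\psi=\sum_{i\in B}u_{k,i},\qquad u_{k,i}=a_i^{(k)}\otimes\beta_{k,i}.
$$

Each $u_{k,i}$ lies in the range of $O_k$, so terms with different $k$ are orthogonal. Set $u_{k,i}=0$ for $k\notin X$, and define $F(\omega)=n^2u_{k(\omega),i(\omega)}$. Then $\Pi_mF=F$, and

$$
E_jF=4^j\sum_{k\in\mathcal K_j}\sum_{i\in\mathcal I_j}u_{k,i}.
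$$

In particular $E_0F=\psi$. Use orthogonality in $k$, independence of $\mathcal K_j$ and $\mathcal I_j$, the equality $\Pr[k\in\mathcal K_j]=2^{-j}$, and Lemma 2 with $q=2^j$. These give

$$
\|E_jF\|^2=2^j\sum_{k\in X}\mathbb E\Big\|2^j\sum_{i\in\mathcal I_j}u_{k,i}\Big\|^2\le3\cdot4^j\sum_{k\in X}\|O_k\psi\|^2=3\cdot4^j\|\psi\|^2 . \tag{10}
$$

Put $z_m=F$, and $z_j=(E_j-E_{j+1})F=-\Pi_jE_{j+1}F$ for $j<m$. These vectors sum to $\psi$, and by (10) they satisfy case (ii).

*Step A4. Implementing $U$.* Let $S=S_m\cdots S_1$. Apply $S$ once, run the circuit with every reflection conjugated by $S$, and apply $S^\dagger$ once.

The layers $S_1,\dots,S_j$ commute with $E_j$. Hence, for $j<m$,

$$
S(I-2\Pi_j)S^\dagger=S_m\cdots S_{j+1}(2E_j-I)S_{j+1}\cdots S_m ,
$$

which takes $O(gn/2^j)$ gates. The operator $S(I-2\Pi_m)S^\dagger$ is one elementary reflection on the registers at position $0$, controlled on the mask bit there. So the cost of $U$ is

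$$
\tilde O(gn)+\sum_{j=0}^mO(m2^j)\,\tilde O(gn/2^j)=\tilde O(gn).
$$

*Step A5. Reducing the error.* By Lemma 3, a Hadamard test of $U$ identifies either eigenspace of $\mathcal P$ with error probability at most $1/16$. This bound is uniform over the eigenspace, so it also holds when the probes are entangled with other registers.

The projector $\mathcal P$ commutes with every $\Pi_j$, since $\pi_i^{(k)}\mathcal P=0$ for $i\in B$ and $k\in X$. Thus $U$ preserves both eigenspaces exactly. Repeat the Hadamard test an odd number $r$ of times, with fresh choice bits and ancillas. Conditioned on the earlier outcomes, each outcome is wrong with probability at most $1/16$. The majority is therefore wrong with probability at most $2^r16^{-r/2}=2^{-r}$.

Compute the majority coherently, copy it to the output bit, and reverse the computation. The error is at most $2\cdot2^{-r/2}$ on each eigenspace. Taking $r=O(\log(1/\eta))$ completes the proof. ∎

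### B. Reflecting many probes at once

**Proposition 1.** Let a list of $L=n^2$ vectors be encoded with cost $g$. In time $\tilde O(Lg)$, a randomized classical procedure constructs a circuit of $\tilde O(Lg)$ gates with the following property. With probability at least $1-\eta$, the circuit implements, to accuracy $\eta$, the operation that applies $2P-I$ to each of $n$ probes, each under its own control bit.

*Proof.* We first take the tests of Lemma 4 to be exact.

*Step B1. Choosing blocks.* Partition the list into $n$ classes of size $n$. Draw independent blocks $B_1,\dots,B_T$, each containing one independent uniform element of every class. Write $P_t=P_{B_t}$, $Q_t=Q_{B_t}$ and $\Theta=P_T\cdots P_1$.

For $z=\sum_i\beta_ia_i$, put $z'=n\sum_{i\in B_t}\beta_ia_i$, which lies in the range of $Q_t$. Lemma 2 and the Cauchy–Schwarz inequality give

$$
\|z\|^2=\mathbb E\langle Q_tz,z'\rangle\le\big(\mathbb E\|Q_tz\|^2\big)^{1/2}\sqrt{3n}\,\|z\| .
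$$

Hence $\mathbb E\|P_tz\|^2\le(1-\frac1{3n})\|z\|^2$.

Each $P_t$ preserves the $L$-dimensional range of $Q$ and is the identity on the range of $P$. Summing over an orthonormal basis of the range of $Q$ gives $\mathbb E\|\Theta-P\|^2\le Le^{-T/(3n)}$. Take $T=\lceil3n\ln(4nL/\eta^3)\rceil$. Since $\Theta P=P\Theta=P$, Markov's inequality shows that, with probability at least $1-\eta$,

$$
\|\Theta^\dagger\Theta-P\|=\|\Theta-P\|^2\le\frac{\eta^2}{4n} . \tag{11}
$$

*Step B2. Sweeping through the blocks.* Maintain a block number $t$, initially $1$, and a set $X$ of active probes. Initially $X$ is the set $X_0$ of probes whose control bit is $1$.

A round starts by testing $X$ against $B_t$. If the outcome is $0$, it increases $t$. If the outcome is $1$, it makes a binary search over probe positions with $m$ more tests. Each of these tests the active probes in the left half of the current interval. The search moves left on outcome $1$ and right on outcome $0$. The probe found is removed from $X$.

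Tests that are not needed, including all tests once $t>T$, use an empty mask. All outcomes and bookkeeping are written to fresh qubits, and nothing is measured. The number of rounds is the least power of two that is at least $T+n$.

For fixed $t$, every test is a function of the commuting projectors $Q_t^{(k)}$. On a joint eigenspace of these projectors, the rounds spent on $B_t$ remove exactly the active probes with eigenvalue $1$, in increasing order, and then advance. There are at most $n$ removals in total, so every branch finishes all $T$ blocks.

It follows that the outcome string of a branch determines, and is determined by, the removal times $t_k\in\{1,\dots,T,\infty\}$ of the probes $k\in X_0$. On that branch the probes undergo $\bigotimes_{k\in X_0}\Theta_{t_k}$, where

$$
\Theta_t=Q_tP_{t-1}\cdots P_1\quad(t\le T),\qquad\Theta_\infty=\Theta .
$$

*Step B3. Applying signs and reversing.* Multiply by $-1$ for each removed probe, and run Step B2 backwards. Distinct outcome strings are orthogonal, and $\sum_{t\le T}\Theta_t^\dagger\Theta_t=I-\Theta^\dagger\Theta$. Therefore the block of the whole circuit on zeroed workspace is

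$$
\bigotimes_{k\in X_0}\Big(\Theta^\dagger\Theta-\sum_{t\le T}\Theta_t^\dagger\Theta_t\Big)=\bigotimes_{k\in X_0}(2\Theta^\dagger\Theta-I).
$$

By (11), this is within $\eta^2/2$ of $\bigotimes_{k\in X_0}(2P-I)$. The inner product of the actual and ideal outputs thus has real part at least $1-\eta^2/2$, so their distance is at most $\eta$.

*Step B4. Supplying the current block.* The number $t$ is in superposition, and scanning all blocks in every round would be too expensive. Since $t$ grows by at most one per round, we can use the method of Ref. [18].

Suppose that $2^j$ consecutive blocks, beginning with the current one, are held in quantum registers. If $j=0$, perform one round on that block. Otherwise perform $2^j$ rounds as follows.

1. Recursively perform $2^{j-1}$ rounds using the first half of the blocks.
2. Compute the number of advances made in these rounds, which is at most $2^{j-1}$.
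3. Copy the blocks to fresh registers and shift them by this number, using $j$ controlled cyclic shifts.
4. Recursively perform the remaining rounds using the first half of the shifted copy.

The number $c(j)$ of block copies and controlled block swaps satisfies $c(j)=2c(j-1)+O(j2^j)$. Hence $c(j)=O(j^22^j)$, and each such operation costs $O(ng)$ gates. At the top level, the classical computer writes $B_1,\dots,B_T$, padded with copies of $B_T$, using NOT gates.

There are $\tilde O(n)$ rounds of $m+1$ tests each. Tests, bookkeeping and block movement together cost $\tilde O(n^2g)=\tilde O(Lg)$.

Finally, replace the exact tests by those of Lemma 4, with errors summing to at most $\eta^2$ over the forward sweep. The block in Step B3 changes by at most $2\eta^2$, so the accuracy becomes $\sqrt5\,\eta$. Rescaling $\eta$ finishes the proof. ∎

### C. Estimating the mean and the variance

For any encoded list, define $G$ and $\Pi_G$ as in Sec. III. We combine Proposition 1 with parallel amplitude estimation [12].

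**Proposition 2.** Let a list of $L$ vectors be encoded with cost $g$. Suppose that the nonzero eigenvalues of $G$ are at least a known $\gamma\in(0,1]$. Let $\chi\in\mathcal H$ be a unit vector that can be prepared with $\tilde O(g)$ gates. Then $\theta=\langle\chi|\Pi_G|\chi\rangle$ can be estimated to within $\xi$, with failure probability at most $\delta$, in time

$$
\tilde O\big[g\gamma^{-1/2}(L+\sqrt L/\xi)\big].
$$

*Proof.* Let $H$ project onto $\mathcal H$, and let $\mathsf V$ be the matrix with columns $v_i$. The Gram matrix of the $a_i$ is $I+\mathsf V^\dagger\mathsf V$. So on $\mathcal H$,

$$
HPH=I-\mathsf V(I+\mathsf V^\dagger\mathsf V)^{-1}\mathsf V^\dagger=(I+G)^{-1}.
$$

Put $W=(2P-I)(2H-I)$. It fixes the null space of $G$ pointwise. If $Gu=\lambda u$ with $\lambda\ge\gamma$, then $W$ rotates the plane spanned by $u$ and $Pu$ through an angle $2\alpha$, where $\sin^2\alpha=\lambda/(1+\lambda)\ge\gamma/2$. Orthogonal eigenvectors give orthogonal planes.

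Let $d$ be the least power of two with $d\ge3/\sqrt\gamma$, and put $\bar W=d^{-1}\sum_{l=0}^{d-1}W^l$. On each plane $\|\bar W\|\le1/(d\sin\alpha)\le1/2$. Hence

$$
|\langle\chi|\bar W^r|\chi\rangle-\theta|\le2^{-r}.
$$

Using $r$ registers in uniform superposition over $l$, we obtain a circuit whose all-zero matrix element is $\langle\chi|\bar W^r|\chi\rangle$. It makes $O(dr)$ controlled calls to $2P-I$ on one probe.

We use the scalar case of robust Hamiltonian simulation [8, Corollary 62 of the arXiv version]. Suppose that the all-zero matrix element of a unitary on $q$ qubits is within $\eta/2$ of $\theta\in[-1,1]$. Then $O(\log(1/\eta))$ controlled uses of it and its inverse, with $O(q\log(1/\eta))$ other gates, give a unitary whose all-zero matrix element is within $\eta$ of $e^{i\theta}$.

Take $r=O(\log(1/\eta))$ and control this last unitary on a qubit. It then implements the phase gate $\mathrm{diag}(1,e^{i\theta})$ on that qubit to accuracy $\sqrt{2\eta}$, with $\tilde O(d)$ controlled calls to $2P-I$.

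Standard phase estimation finds $\theta\in[0,1]$ to within $\xi$, with probability at least $0.9$, from $p=O(1/\xi)$ such phase gates. These gates are diagonal and all precede the inverse Fourier transform. Give each one its own probe, its own workspace, and its own copy of the control qubit, made by a CNOT and undone afterwards.

The $p$ circuits now act on disjoint registers and can run in lockstep. Their calls to $2P-I$ form $\tilde O(d)$ layers, and each layer needs $\lceil p/n\rceil$ uses of Proposition 1. The total cost is

$$
\tilde O(d\lceil p/n\rceil Lg)=\tilde O\big[dg(L+p\sqrt L)\big].
$$

The median of $O(\log(1/\delta))$ runs has the required failure probability. ∎

We apply Proposition 2 to the list of Sec. III, with $\gamma=s^2/45$ and $g=\tilde O(N)$. In the following steps, assume that all estimates meet their tolerances.

*Step C1. Finding the scale of the error bar.* Set $\mu=0$ and $Z=\infty$, so that $\Gamma_{11}=1/(1+\tau^2/V)$. For $\tau=1,\frac12,\frac14,\dots$, estimate $\Gamma_{11}$ to within $1/12$. Stop when the estimate is at least $5/12$.

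The search stops whenever $\tau^2\le V$, and it can stop only if $\tau^2\le2V$. Since it starts at $\tau^2=1\ge V$, the final value satisfies

$$
\tfrac14\le\tau^2/V\le2 . \tag{12}
$$

We keep this $\tau$ from now on.

*Step C2. One estimation pass.* Suppose that

$$
Z\ge Y,\qquad|\mu-\bar f_*|\le Z\sqrt V . \tag{13}
$$

Then $|\mu|\le2Z$ by (3), so the parameters are admissible. Equations (6), (12) and (13) give $\operatorname{tr}J\le4$, and hence $\|\Gamma^{-1}\|\le5$.

Fix a tolerance $\zeta\le1/8$. Apply Proposition 2 with $\xi=\zeta/150$ to the vectors $(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$ of $\mathbb C^2$. The three estimates determine a real symmetric matrix $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le3\xi$. Then $\|\hat\Gamma^{-1}\|\le10$, and $\hat J=\hat\Gamma^{-1}-I$ satisfies $\|\hat J-J\|\le10\cdot5\cdot3\xi=\zeta$. Return

$$
\hat V=\tau^2/\hat J_{11},\qquad\hat f=\mu-Z\tau\hat J_{12}/\hat J_{11}.
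$$

By (6), these formulas give $V$ and $\bar f_*$ exactly when $\hat J=J$. We have $\hat J_{11}\ge1/8$ and $|J_{12}/J_{11}|\le\sqrt V/\tau\le2$. So the ratio $\hat J_{12}/\hat J_{11}$ has error at most $24\zeta$. Since $\tau\le\sqrt{2V}$,

$$
|\hat V-V|\le8\zeta V,\qquad|\hat f-\bar f_*|\le34\,\zeta Z\sqrt V . \tag{14}
$$

*Step C3. Centering the mean.* Start from $\mu=0$ and $Z=2Y/\tau$. These satisfy (13) by (3) and (12). While $Z>Y$, run Step C2 with $\zeta=1/100$, replace $\mu$ by the multiple of $\tau/8$ nearest to $\hat f$, and halve $Z$.

In terms of the old $Z$, the new $\mu$ has error at most $0.34Z\sqrt V+\tau/16\le Z\sqrt V/2$. Thus (13) is preserved. The loop ends with $Z=Y$.

*Step C4. Final estimate.* Run Step C2 with $Z=Y$ and $\zeta=\epsilon/(34Y)$. By (14), the output satisfies (7).

### D. Runtime analysis

By (4), Steps C1 and C3 each make $O(\log(2M/s))$ passes. We abort Step C1 if $\tau$ falls below $s/(2\sqrt{M+1})$, which can happen only after a failed estimate. Each pass recomputes the records in time $\tilde O(MN)$. Table I collects the costs, and its last three rows sum to (8).

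TABLE I. Cost of the two subroutines and of the steps of the GPR algorithm, including data loading.

| Part | Runtime |
|---|---|
| One test (Steps A1–A5) | $\tilde O(\sqrt M\,N)$ |
| One batch of $n=\Theta(\sqrt M)$ reflections (Steps B1–B4) | $\tilde O(MN)$ |
| Step C1 | $\tilde O(MN/s)$ |
| Step C3 | $\tilde O(MN/s)$ |
| Step C4 | $\tilde O[N(M+\sqrt M\,Y/\epsilon)/s]$ |

Three cases of Theorem 1 are worth recording.

- If $\|\vec y\|^2\le M$, take $Y=\sqrt M/s$. The runtime is $\tilde O(MN/s^2\epsilon)$.
- If $\vec y$ follows the model, take $Y=2\sqrt M$. The runtime is $\tilde O(MN/s\epsilon)$, with an additional failure probability of at most $e^{-M/2}$.
- For the variance alone, replace $\vec y$ by $0$ and take $Y=1$. The runtime is $\tilde O(MN/s)$ for every relative error $\epsilon\ge M^{-1/2}$.

A standard decision-tree argument shows that the factor $MN$ cannot be improved.

**Theorem 2.** Let $\sigma=1$ and $y_1=\dots=y_M=1$. In the model of Sec. II, consider an algorithm that, for all choices of the input points, meets one specified inequality of (7) with $\epsilon=1/10$ and probability at least $2/3$. Its worst-case runtime is $\Omega(MN)$, even if all coordinates are integers of size $O(\sqrt{\log 2M})$.

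*Proof.* Let $\vec x_*=0$, and let $\rho$ be the least positive integer with $e^{-\rho^2/2}\le1/(100M)$. In distribution $\mathcal D_0$, each $\vec x_i$ is $\rho$ times an independent, uniformly random standard basis vector. In distribution $\mathcal D_1$, draw from $\mathcal D_0$ and then set one uniformly random $\vec x_i$ to zero.

Under $\mathcal D_0$, we have $\|\vec k_*\|\le1/(100\sqrt M)$ and $\|A^{-1}\|\le1$. Hence $|\bar f_*|\le0.01$ and $V\ge0.99$.

Under $\mathcal D_1$, let $\vec x_i=0$. The Cauchy–Schwarz inequality gives $1-V\ge(\vec k_*)_i^2/A_{ii}=1/2$. Put $\vec\alpha=A^{-1}\vec y$, so that $\|\vec\alpha\|\le\sqrt M$. Row $i$ of $A\vec\alpha=\vec y$ gives $|2\alpha_i-1|\le0.01$ and $\bar f_*=1-\alpha_i\ge0.49$. So either estimate distinguishes the two distributions with advantage at least $1/3$.

The quantum circuits depend only on what the classical computer has read. An algorithm that reads at most $q$ coordinates is therefore a randomized decision tree of depth $q$. Fix its randomness and assume that it never repeats a read.

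Under $\mathcal D_0$, at most $2q/N$ points receive more than $N/2$ reads. Each of the first $\lfloor N/2\rfloor$ reads of a point finds its nonzero coordinate with conditional probability at most $2/N$. So the expected number of nonzero coordinates found is at most $4q/N$.

Couple the two distributions as in their definition. The two runs differ only if the erased coordinate is read, which has probability at most $4q/(MN)$. Hence $q\ge MN/12$. ∎

### E. Error analysis

The estimation errors were bounded in (14). It remains to account for failed estimates and approximate circuits.

Proposition 2 is called $O(\log(2M/s))$ times. Give these calls failure probabilities that sum to $\delta$.

One run of phase estimation has four nested kinds of approximation. From the outside in, they are the phase gates, the batches of reflections, the tests, and the elementary reflections. The last kind includes truncation of the feature states and rounding of angles. Every accuracy bound above is uniform over the input state, so the errors of successive components add.

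Choose the accuracies in the order just listed, so that one run has total error at most $1/100$. Require also that its random blocks all satisfy (11), except with probability at most $1/100$. Each run then succeeds with probability above $2/3$, which is enough for the median in Proposition 2.

At each level, the number of components is polynomial in $M$, $Y$, $1/s$ and $1/\epsilon$. The required accuracies are therefore inverse polynomial in these quantities. Every cost is polylogarithmic in the inverse accuracy, and $\log(1/s)\le b$, so these choices are absorbed in $\tilde O$. This completes the proof of Theorem 1. ∎

## V. CONCLUSION

For outputs of bounded mean square, a fixed noise level and a fixed accuracy, a quantum computer without QRAM can make one GPR prediction, with its error bar, in time nearly proportional to the size of the data. The condition number and the postselection probability of Ref. [5] no longer appear, and the dependence on accuracy is linear in $1/\epsilon$. The growth of the condition number found in Ref. [7] therefore does not force a quadratic runtime.

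The result has some limits. The circuit uses up to $\tilde O(MN+NY/\epsilon)$ qubits, and the cost model charges neither for idle qubits nor for the distance between qubits. Optimality is proved in $M$ and $N$, but not in $\sigma$ or $\epsilon$. No superlinear classical lower bound is claimed.

Propositions 1 and 2 use no property of the squared exponential covariance function. They apply to any list of vectors that can be prepared from short classical records.
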